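\documentclass[runningheads,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\spnewtheorem{assumption}[theorem]{Assumption}{\bfseries}{\itshape}
\spnewtheorem{algorithm}[theorem]{Algorithm}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\zf}{\zeta_{\mathrm f}}
\newcommand{\zs}{\zeta_{\mathrm s}}

\begin{document}

\title{Convergence of a Randomized Primal-Dual Algorithm with Asymptotically Sharp Step Sizes for Mini-Batch Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Step Sizes for a Randomized Primal-Dual Algorithm}
\institute{}
\maketitle

\begin{abstract}
The Stochastic Primal-Dual Hybrid Gradient algorithm (SPDHG) is known to converge almost surely on convex problems if a second-moment operator, built from the sampling and the step sizes, has norm less than one. We prove almost sure weak convergence, for any proper sampling, under a weaker condition in which the mean part of this operator counts for as little as half of its variance part. When $b$ out of $n$ blocks are sampled, the bound on $n\tau\sigma_i\|A_i\|^2$ rises from $1$ to an explicit constant that equals $4/3$ for $b=n$ and tends to $2b/(b+1)$ as $n\to\infty$. This limit is optimal for every $b$: beyond it we construct problems on which SPDHG diverges almost surely.
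\end{abstract}

\section{Introduction}

Variational models in imaging and machine learning commonly lead to the problem
\begin{equation}\label{min}
\hat x\in\arg\min_{x\in X}\ \sum_{i=1}^n f_i(A_ix)+g(x),
\end{equation}
with convex, possibly nonsmooth functionals $f_i:Y_i\to\R\cup\{\infty\}$ and $g:X\to\R\cup\{\infty\}$, and bounded linear operators $A_i:X\to Y_i$ between separable real Hilbert spaces. A block $i$ may stand for a receiver coil in parallel MRI, a group of projections in tomography, or a training sample. Writing $f_i^*$ for the convex conjugate and $Y=\prod_iY_i$, the associated saddle point problem is
\begin{equation}\label{saddle}
\min_{x\in X}\max_{y\in Y}\ \sum_{i=1}^n\big(\ip{A_ix}{y_i}-f_i^*(y_i)\big)+g(x).
\end{equation}

The Primal-Dual Hybrid Gradient algorithm (PDHG) \cite{CP} solves (\ref{saddle}) by alternating proximal steps in $x$ and $y$. Its stochastic version SPDHG, due to Chambolle et al.\ \cite{spdhg}, updates only a random set of dual blocks per iteration. Suppose first that a single block is drawn, block $i$ having probability $p_i$. Alacaoglu et al.\ \cite{AFC} and Guti\'errez et al.\ \cite{GDE1} proved that in finite dimensions the iterates converge almost surely if the step sizes satisfy
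\begin{equation}\label{serial}
\tau\sigma_i\|A_i\|^2<p_i\quad\text{for every }i.
\end{equation}
Guti\'errez et al.\ \cite{GDE2} later treated arbitrary samplings, for which (\ref{serial}) becomes $\|D\|<1$ with the operator $D$ defined in (\ref{D}) below. To our knowledge this is the weakest published condition for SPDHG on general convex problems. For deterministic PDHG it is known that the constant $1$ can be replaced by $4/3$, and by nothing larger \cite{LiYan,BUG}.

In this paper we show that random mini-batches allow a larger gain, by a factor of up to two. The operator $D$ is the sum of a mean part, of norm $L$, and a variance part, of norm $V$. Given these two numbers, the known theory requires $V+L<1$. We prove that $V+\frac34L<1$ suffices for every proper sampling, and that in the limit of small sampling probabilities the boundary between convergence and divergence is exactly
\[
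V+\tfrac12L=1 .
\]
Our convergence theorem contains those of \cite{GDE1,GDE2} and the deterministic $4/3$ bound as special cases.

The results are stated in Section~\ref{sec:main} and reduced to three propositions in Section~\ref{sec:sketch}. These are proved in Sections~\ref{sec:conv} and~\ref{sec:div}. Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:num} evaluates the new bound for some typical problem sizes.

\section{Algorithm}

Let $\bS^0,\bS^1,\dots$ be independent copies of a random subset $\bS$ of $\{1,\dots,n\}$. We assume that the sampling is \emph{proper}, that is, $p_i=\mathbb P(i\in\bS)>0$ for all $i$, and we put $p_{ij}=\mathbb P(i,j\in\bS)$ and $p=\max_ip_i$. The sampling is \emph{serial} if $|\bS|=1$, and \emph{$b$-nice} if $\bS$ is uniform among the subsets of size $b$. As usual, $\prox_h(v)=\arg\min_u\frac12\|u-v\|^2+h(u)$.

\begin{algorithm}[SPDHG \cite{spdhg}]\label{alg}
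Given $\tau,\sigma_i>0$, $x^0\in X$ and $y^0\in Y$, let $z^0=\bar z^0=\sum_iA_i^*y_i^0$ and compute for $k\ge0$
\begin{align*}
x^{k+1}&=\prox_{\tau g}(x^k-\tau\bar z^k),\\
y_i^{k+1}&=\begin{cases}\prox_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^{k+1})&\text{if }i\in\bS^k,\\ y_i^k&\text{otherwise,}\end{cases}\\
z^{k+1}&=z^k+\textstyle\sum_{i\in\bS^k}A_i^*(y_i^{k+1}-y_i^k),\\
\bar z^{k+1}&=z^{k+1}+\textstyle\sum_{i\in\bS^k}p_i^{-1}A_i^*(y_i^{k+1}-y_i^k).
\end{align*}
\end{algorithm}

We write $w^k=(x^k,y^k)$. Following \cite{GDE2}, let $C_i=\sqrt{\tau\sigma_i}A_i$ and $Cx=(C_1x,\dots,C_nx)$, and let $D:Y\to Y$ have the blocks
\begin{equation}\label{D}
D_{ij}=\frac{p_{ij}}{p_ip_j}C_iC_j^*,\qquad\text{so that}\qquad \ip{Dy}{y}=\E\Big\|\sum_{i\in\bS}p_i^{-1}C_i^*y_i\Big\|^2 .
\end{equation}
The random vector in (\ref{D}) has mean $C^*y$. Thus $D$ is the sum of the \emph{mean part} $CC^*$ and the positive semidefinite \emph{variance part} $D-CC^*$.

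\section{Main Results}\label{sec:main}

For $L\ge0$ define
\[
\varphi_1(L)=\frac34L,\qquad\varphi_2(L)=\frac{1+2p}{2+2p}\max\{1,L\},\qquad\varphi_3(L)=\frac L2+3\sqrt{pL}.
\]
Let $\varphi=\min\{\varphi_1,\varphi_2,\varphi_3\}$ if all $p_i$ are equal, and $\varphi=\min\{\varphi_1,\varphi_3\}$ otherwise. Then $\varphi$ is nondecreasing, $\frac12L\le\varphi(L)\le\frac34L$, and $\varphi(L)\to\frac12L$ as $p\to0$.

\begin{assumption}\label{assu}
The problem and the step sizes have the following properties.
\begin{enumerate}
\item Problem (\ref{saddle}) has a saddle point.
\item Each of $g,f_1,\dots,f_n$ is proper, convex and lower semicontinuous.
\item For some $\chi\in[0,1]$,
\begin{equation}\label{step}
\|D-\chi CC^*\|+\chi\,\varphi(\|C\|^2)<1 .
\end{equation}
\end{enumerate}
\end{assumption}

\begin{theorem}[Convergence of SPDHG]\label{main}
Under Assumption~\ref{assu}, and for any proper sampling, the iterates $w^k$ of Algorithm~\ref{alg} almost surely converge weakly to a saddle point. In finite dimensions they converge almost surely in norm.
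\end{theorem}

The choice $\chi=0$ in (\ref{step}) is the condition $\|D\|<1$, which for serial sampling is (\ref{serial}). Positive values of $\chi$ give new step sizes. For mini-batches we obtain a rule that, like (\ref{serial}), involves only the norms of the blocks.

\begin{corollary}\label{cor}
Let $n\ge2$ and let items 1 and 2 of Assumption~\ref{assu} hold. For $b$-nice sampling, the conclusion of Theorem~\ref{main} holds if
\begin{equation}\label{nice}
n\,\tau\sigma_i\|A_i\|^2<\Gamma(n,b):=\Big(1-\frac{n^2(b-1)}{2b(n-1)(n+b)}\Big)^{-1}\quad\text{for every }i.
\end{equation}
\end{corollary}

We have $\Gamma(n,1)=1$, $\Gamma(n,n)=4/3$, and $\Gamma(n,b)\to2b/(b+1)$ as $n\to\infty$. From the same information, $\|D\|<1$ gives only the constant $1$ for every $b$, because $\|D\|=n\|C_1\|^2$ when all $C_i$ coincide (see (\ref{Dnice})).

\begin{theorem}[Sharpness]\label{sharp}
Fix an integer $b\ge1$ and numbers $\gamma>0$ and $0<L\le b\gamma$. Let $\mathcal P_n$ be the class of problems and step sizes with $n$ blocks that satisfy items 1 and 2 of Assumption~\ref{assu}, $\max_i\|C_i\|^2\le\gamma b/n$ and $\|C\|^2\le L$. Consider $b$-nice sampling and put
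\[
\Theta=\gamma+\frac{b-1}{2b}L .
\]
\begin{enumerate}[label=\roman*)]
\item If $\Theta<1$, then for all large $n$ the conclusion of Theorem~\ref{main} holds throughout $\mathcal P_n$.
\item If $\Theta>1$, then for all large $n$ the class $\mathcal P_n$ contains a finite-dimensional problem on which, for $y^0=0$ and every $x^0\ne0$,
\begin{equation}\label{growth}
\liminf_{k\to\infty}\tfrac1k\log\|w^k\|>0\quad\text{a.s.}
\end{equation}
\end{enumerate}
\end{theorem}

The restriction $L\le b\gamma$ loses nothing, since $\|C\|^2\le\sum_i\|C_i\|^2$. The case $L=b\gamma$ shows that the limit $2b/(b+1)$ of $\Gamma(n,b)$ cannot be increased.

The two theorems also give the boundary announced in the introduction. Let $V,L>0$, and consider all problems and proper samplings with $\|D-CC^*\|\le V$ and $\|C\|^2\le L$. If $V+L/2<1$, then (\ref{step}) holds with $\chi=1$ whenever $p<(1-V-L/2)^2/(9L)$. If $V+L/2>1$, then Theorem~\ref{sharp} with $\gamma=V$ and large $b$ yields divergent examples with arbitrarily small $p$, and these satisfy $\|D-CC^*\|\le V$ by (\ref{Dnice}).

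\section{Sketch of the Proof}\label{sec:sketch}

Replacing $x$ by $\tau^{-1/2}x$ and $y_i$ by $\sigma_i^{-1/2}y_i$, and rescaling the functionals accordingly, we may assume that $\tau=\sigma_i=1$ and $A_i=C_i$. Let $f^*(y)=\sum_if_i^*(y_i)$ and $f=f^{**}$. Saddle points are the zeros of
\[
\mathcal M(x,y)=\big(\partial g(x)+C^*y\big)\times\big(\partial f^*(y)-Cx\big),
\]
which is maximally monotone, being the sum of a subdifferential and a bounded skew operator \cite[Corollary~25.5]{BC}. Put $P=\mathrm{diag}(p_1,\dots,p_n)$, $Q=P^{-1}$ and $\|y\|_Q^2=\ip{Qy}{y}$. With $e^{-1}=0$, define
\begin{align*}
d^k&=\prox_{f^*}(y^k+Cx^{k+1})-y^k,& e^k&=C^*Q(y^{k+1}-y^k),\\
q^k&=x^k-e^{k-1},& v^k&=q^k-x^{k+1}.
\end{align*}
Let $\E^k$ denote expectation conditional on $\mathcal F_k=\sigma(\bS^0,\dots,\bS^{k-1})$. The vectors $x^{k+1},y^k,d^k,q^k,v^k$ are $\mathcal F_k$-measurable. Each takes finitely many values, so integrability is never an issue.

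The first lemma is a form of the standard estimate for SPDHG, cf.\ \cite[Lemma~4.4]{spdhg} and \cite[Lemma~4.1]{AFC}.

\begin{lemma}\label{basic}
For a saddle point $\hat w=(\hat x,\hat y)$, let $\Phi^k=\|q^k-\hat x\|^2+\|y^k-\hat y\|_Q^2$. For any step sizes,
\begin{equation}\label{basicineq}
\E^k\Phi^{k+1}\le\Phi^k+\ip{Dd^k}{d^k}-\|d^k\|^2-\|v^k\|^2 .
\end{equation}
\end{lemma}

The main new ingredient is a second Lyapunov function, in whose estimate the operator $CC^*$ is replaced by the number $\varphi(\|C\|^2)$.

\begin{proposition}\label{lyap}
Let items 1 and 2 of Assumption~\ref{assu} hold, and suppose that $L=\|C\|^2>0$ and $\varphi(L)<1$. There are $\mathcal F_k$-measurable variables $\Psi^k$ such that, on the event $\{f^*(y^k)<\infty\}$, we have $0\le\Psi^k<\infty$ and
\begin{equation}\label{lyapineq}
\E^k\Psi^{k+1}\le\Psi^k+\ip{(D-CC^*)d^k}{d^k}-(1-\varphi(L))\|d^k\|^2 .
\end{equation}
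\end{proposition}

Once the dual residuals $d^k$ are square summable, the step sizes play no further role.

\begin{proposition}\label{opial}
Let items 1 and 2 of Assumption~\ref{assu} hold. If $\sum_k\|d^k\|^2<\infty$ a.s., then $w^k$ a.s.\ converges weakly to a saddle point.
\end{proposition}

The last proposition supplies the divergent examples.

\begin{proposition}\label{example}
Let $b\ge1$ and $\chi_\infty=(b-1)/b$. Let $\gamma>0$ be irrational, let $0<L\le b\gamma$, and suppose that
\begin{equation}\label{window}
\gamma+\tfrac12\chi_\infty L>1,\qquad\gamma+\chi_\infty L<2 .
\end{equation}
For every large $n$ there are finite-dimensional problems, indexed by small $\varepsilon>0$, that satisfy items 1 and 2 of Assumption~\ref{assu}, $\|C_i\|^2\le\gamma b/n+O(\varepsilon^2)$ and $\|C\|^2\le L$, and on which (\ref{growth}) holds for $b$-nice sampling whenever $y^0=0$ and $x^0\neq0$.
\end{proposition}

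\begin{proof}[of Theorem~\ref{main}]
If $C=0$, then $D=0$ and Lemma~\ref{basic} gives $\sum_k\|d^k\|^2<\infty$ a.s. Otherwise let $L=\|C\|^2$. Since $D\succeq CC^*$, we have $\|D-\chi CC^*\|\ge(1-\chi)L\ge(1-\chi)\varphi(L)$, so (\ref{step}) implies $\varphi(L)<1$. Let $1-c$ be the left-hand side of (\ref{step}), and put $Z^k=(1-\chi)\Phi^k+\chi\Psi^k$.

A block lies in the domain of $f_i^*$ from its first update on. Hence the events $B_j=\{f^*(y^j)<\infty\}\in\mathcal F_j$ increase to an event of probability one. On $B_j$, (\ref{basicineq}) and (\ref{lyapineq}) give
\[
0\le\E^kZ^{k+1}\le Z^k-c\|d^k\|^2\quad\text{for all }k\ge j .
\]
Therefore $c\,\E(1_{B_j}\sum_{k\ge j}\|d^k\|^2)\le\E(1_{B_j}Z^j)<\infty$ for every $j$. In both cases $\sum_k\|d^k\|^2<\infty$ a.s., and Proposition~\ref{opial} applies. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
For $b$-nice sampling, $p_i=p=b/n$ and
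\begin{equation}\label{Dnice}
D=\chi_nCC^*+(p^{-1}-\chi_n)\,\mathrm{diag}(C_iC_i^*),\qquad\chi_n=\frac{n(b-1)}{b(n-1)}\in[0,1],
\end{equation}
where $p^{-1}-\chi_n=n(1-\chi_n)$. For $b=1$, (\ref{nice}) says that $\|D\|<1$. For $b\ge2$, let $\ell=\max\{1,n\max_i\|C_i\|^2\}$, so that $\|C\|^2\le\ell<\Gamma(n,b)$. With $\chi=\chi_n$, the left-hand side of (\ref{step}) is at most
\[
(1-\chi_n)\ell+\chi_n\varphi_2(\ell)=\Big(1-\frac{\chi_n}{2+2p}\Big)\ell=\frac{\ell}{\Gamma(n,b)}<1 .
\]
Theorem~\ref{main} now gives the claim. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{sharp}]
i) By (\ref{Dnice}), the left-hand side of (\ref{step}) with $\chi=\chi_n$ is at most $\gamma+\chi_n(L/2+3\sqrt{bL/n})$ on $\mathcal P_n$. This bound tends to $\Theta$.

ii) Since $\Theta>1$ and $\gamma+\chi_\infty L<2\Theta$, we can multiply $\gamma$ and $L$ by a common factor smaller than one so that (\ref{window}) holds and $\gamma$ is irrational. For small $\varepsilon$, the problems of Proposition~\ref{example} then belong to the original class $\mathcal P_n$. \qed
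\end{proof}

\section{Proof of Convergence}\label{sec:conv}

Given a saddle point $\hat w$, we translate it to the origin and replace $g$ and $f_i^*$ by
\[
g(\hat x+\cdot)-g(\hat x)+\ip{C^*\hat y}{\cdot}\quad\text{and}\quad f_i^*(\hat y_i+\cdot)-f_i^*(\hat y_i)-\ip{C_i\hat x}{\cdot}.
\]
The translated iterates are those of SPDHG for the new problem, and $d^k,e^k,v^k$ are unchanged. Now $g$, $f^*$ and $f$ are nonnegative and vanish at $0$.

We fix $k$ and write $(x,y,q,v,d,e)=(x^{k+1},y^k,q^k,v^k,d^k,e^k)$ and $\E=\E^k$. A superscript $+$ advances $k$ by one. We also put
\[
\Delta=y^+-y,\qquad m=C^*d,\qquad\mathcal V=\ip{(D-CC^*)d}{d}.
\]
The vector $\Delta$ agrees with $d$ on the blocks in $\bS^k$ and is zero elsewhere. Hence
\begin{gather*}
\ip d\Delta=\|\Delta\|^2,\qquad\E\Delta=Pd,\qquad\E e=m,\\
\E\|e-m\|^2=\mathcal V,\qquad\E\|e\|^2=\ip{Dd}d=\mathcal V+\|m\|^2 .
\end{gather*}
Furthermore $q=x+v$, $q^+=x-e$ and $x=\prox_g(q-C^*y)$. The two proximal steps give
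\begin{equation}\label{incl}
v-C^*y\in\partial g(x),\qquad Cx-d\in\partial f^*(y+d),
\end{equation}
or equivalently
\begin{equation}\label{inclM}
(v+m,-d)\in\mathcal M(x,y+d).
\end{equation}

\subsection{Proof of Lemma~\ref{basic}}

Expanding the squares, we find
\begin{align*}
\E\|q^+\|^2-\|q\|^2&=-2\ip x{v+m}+\E\|e\|^2-\|v\|^2,\\
\E\|y^+\|_Q^2-\|y\|_Q^2&=\|y+d\|^2-\|y\|^2=2\ip{y+d}d-\|d\|^2 .
\end{align*}
By (\ref{inclM}), $0\in\mathcal M(0,0)$ and monotonicity, $\ip x{v+m}\ge\ip{y+d}d$. Adding the two identities proves (\ref{basicineq}). \qed

\subsection{Proof of Proposition~\ref{lyap} for $\varphi_1$ and $\varphi_2$}

We distinguish three cases, according to which $\varphi_j$ attains the minimum at $L$. The first two use the functions
\begin{gather*}
h(x,y)=\max_{y'}\ \ip{Cx}{y'}-f^*(y')-\tfrac12\|y'-y\|^2,\\
G=g(x)+h(x,y),\qquad R=h(x,y)-\ip{Cx}y+f^*(y),\qquad\tilde\Phi=\Phi-\|v\|^2 .
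\end{gather*}
Here $G$ is the augmented Lagrangian. We assume $f^*(y)<\infty$, so that these quantities and their successors are finite.

\begin{lemma}\label{three}
With $r=x-x^+$,
\begin{align}
\E\tilde\Phi^+-\tilde\Phi&\le\E\big(2\ip er-\|r\|^2\big)-\|d\|^2,\label{dPhi}\\
R^+-R&\le-\ip mr+\tfrac12\|Cr\|^2,\label{dR}\\
G^+-G&\le\|\Delta\|^2+\ip{e-m}r-\|r\|^2+\tfrac12\|Cr\|^2 .\label{dG}
\end{align}
Moreover, for every $\theta\in[0,1]$,
\begin{align}
\tilde\Phi&\ge\|x\|^2+2\ip{Cx}y+p^{-1}\|y\|^2,\label{lowPhi}\\
h(x,y)&\ge\theta\ip{Cx}y-\theta f^*(y)-\tfrac12(1-\theta)^2\|y\|^2 .\label{lowh}
\end{align}
\end{lemma}

\begin{proof}
Since $v^+=r-e$, we have $\|e\|^2-\|v^+\|^2=2\ip er-\|r\|^2$, so (\ref{dPhi}) is a restatement of (\ref{basicineq}).

Next, $h(x,y)=\phi(y+Cx)-\frac12\|y\|^2$ with $\phi=(f^*+\frac12\|\cdot\|^2)^*$. The gradient $\nabla\phi=\prox_{f^*}$ is $1$-Lipschitz and equals $y+d$ at $y+Cx$. By the descent lemma,
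\begin{align*}
h^+-h&\le\ip{y+d}{\Delta-Cr}+\tfrac12\|\Delta-Cr\|^2-\ip y\Delta-\tfrac12\|\Delta\|^2\\
&=\|\Delta\|^2-\ip{C^*y^++m}r+\tfrac12\|Cr\|^2 .
\end{align*}
The second inclusion in (\ref{incl}), applied to the blocks in $\bS^k$, gives $f^*(y^+)-f^*(y)\le\ip{Cx}\Delta-\|\Delta\|^2$. Also $\ip{Cx}y-\ip{Cx^+}{y^+}=\ip{C^*y^+}r-\ip{Cx}\Delta$. Adding these three relations proves (\ref{dR}). The first inclusion in (\ref{incl}), at the next step, gives $g(x^+)-g(x)\le\ip{C^*y^+-r+e}r$. Adding this to the bound on $h^+-h$ proves (\ref{dG}).

Finally, $\tilde\Phi=\|x\|^2+2\ip xv+\|y\|_Q^2$ and $\ip x{v-C^*y}\ge0$, which gives (\ref{lowPhi}). For (\ref{lowh}), take $y'=\theta y$ and use $f^*(\theta y)\le\theta f^*(y)$. \qed
\end{proof}

\paragraph{The case $\varphi(L)=\varphi_1(L)$.}
Here $L<4/3$. Put $\Psi=(1-L/2)(\tilde\Phi+R)$. By (\ref{dPhi}) and (\ref{dR}),
\begin{align*}
\E\Psi^+-\Psi&\le(1-\tfrac L2)\,\E\big(\ip{2e-m}r-(1-\tfrac L2)\|r\|^2-\|d\|^2\big)\\
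&\le\E\|e-\tfrac12m\|^2-(1-\tfrac L2)\|d\|^2\\
&=\mathcal V+\tfrac14\|m\|^2-(1-\tfrac L2)\|d\|^2\ \le\ \mathcal V-(1-\tfrac34L)\|d\|^2 .
\end{align*}
By (\ref{lowPhi}) and (\ref{lowh}) with $\theta=0$, we have $\tilde\Phi+R\ge\|x\|^2+\ip{Cx}y+\frac12\|y\|^2$. This is nonnegative because $L\le2$.

\paragraph{The case $\varphi(L)=\varphi_2(L)$, with all $p_i$ equal.}
Let $\ell=\max\{1,L\}$, which is less than $2$, and let $a=2/(2-\ell)\ge2$. Put
\[
\Psi=\frac{\tilde\Phi+2R+(a-2)G}{a(1+p)} .
\]
We combine (\ref{dPhi})--(\ref{dG}) and use $\|Cr\|^2\le\ell\|r\|^2$. The coefficient of $\|r\|^2$ is then $\ell-1-(a-2)(1-\ell/2)=0$, and so
\[
a(1+p)(\E\Psi^+-\Psi)\le a\,\E\ip{e-m}r-\big(1-(a-2)p\big)\|d\|^2 .
\]
As $C^*\Delta=pe$, we have $x^+=\prox_g(x-C^*y-(1+p)e)$. The point $\bar x=\prox_g(x-C^*y-(1+p)m)$ is $\mathcal F_k$-measurable and $\prox_g$ is nonexpansive. Therefore
\[
\E\ip{e-m}r=\E\ip{e-m}{\bar x-x^+}\le(1+p)\mathcal V .
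\]
Together with the identity $1-(a-2)p=a(1+p)(1-\varphi_2(L))$, this proves (\ref{lyapineq}).

The same identity shows that $(a-1)p<1+p\le2$. We use (\ref{lowPhi}), (\ref{lowh}) with $\theta=1/a$, and $\ell/4=(a-1)/(2a)$ to get
\[
a(1+p)\Psi\ge\|x\|^2+\ip{Cx}y+\Big(\frac1p-\frac{(a-1)^2}{2a}\Big)\|y\|^2\ge\Big(\frac1p-\frac{a-1}2\Big)\|y\|^2\ge0 .
\]

\subsection{Proof of Proposition~\ref{lyap} for $\varphi_3$}

In the remaining case, $\varphi_3(L)\le\frac34L$ and $\varphi_3(L)<1$. Put $\nu=\sqrt{pL}$ and $t=L/\nu$. Then $tp=\nu$, $t\ge12$ and $L+6\nu<2$. The last inequality shows that the solution $\lambda$ of
\begin{equation}\label{lambda}
2\lambda=L+\tfrac54\nu\lambda+\tfrac12\nu
\end{equation}
lies in $(0,1)$. It satisfies
\begin{equation}\label{lambda2}
\lambda+\tfrac54\nu(1-\lambda)+\tfrac32\nu=\tfrac12L+3\nu-\tfrac58\nu\lambda\le\varphi_3(L)<1 .
\end{equation}
We take $\Psi=(1-\lambda)\Phi+\mathcal E(q,y)$, where
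\begin{multline*}
\mathcal E(q,y)=\min_{x'\in X,\ \delta\in Y}\ t\Big(g(x')+f(Cx'-\delta)+\ip y\delta+\tfrac12\|\delta\|^2\Big)\\
+\lambda\big\|q-x'+\lambda^{-1}C^*\delta\big\|^2 .
\end{multline*}
Without the shift $\lambda^{-1}C^*\delta$, this would be a multiple of a Moreau envelope of the augmented Lagrangian. The shift is what reduces the cost of the mean part of $D$.

The objective is proper, lower semicontinuous and strongly convex, so it has a unique minimizer $(x',\delta)$. Since $f,g\ge0$, we have $\mathcal E\ge-\frac t2\|y\|^2\ge-\frac\nu2\Phi$. Hence $\Psi\ge0$ by (\ref{lambda2}).

To prove (\ref{lyapineq}), put
\[
m'=C^*\delta,\qquad\xi=d-\delta,\qquad\pi=q-x'+\lambda^{-1}m',\qquad y'=y+\delta+\tfrac2tC\pi .
\]
In the variables $(x',Cx'-\delta)$, the objective is a separable convex function plus a continuous quadratic. Its optimality conditions are $y'\in\partial f(Cx'-\delta)$ and $\frac{2\lambda}t\pi\in\partial g(x')+C^*y'$, that is,
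\[
\big(\tfrac{2\lambda}t\pi,-\delta\big)\in\mathcal M(x',y').
\]
By (\ref{inclM}) and monotonicity, $\ip{v+m-\frac{2\lambda}t\pi}{x-x'}\ge\ip\xi{\xi-\frac2tC\pi}$. Since $x-x'=\pi-v-\lambda^{-1}m'$ and $m'+C^*\xi=m$, this gives
\begin{equation}\label{mono}
\ip{v+m}{x-x'}\ge\|\xi\|^2+\tfrac2t\ip\pi{\lambda\pi-\lambda v-m}\ge\|\xi\|^2-\tfrac1{2t\lambda}\|\lambda v+m\|^2 .
\end{equation}

We now use $(x',\delta)$ as a trial point for $\mathcal E(q^+,y^+)$, where $q^+=q-v-e$:
\begin{align*}
\E\mathcal E^+-\mathcal E&\le t\ip{Pd}\delta+\lambda\big(\E\|\pi-v-e\|^2-\|\pi\|^2\big)\\
&=t\ip{Pd}\delta+\lambda\big(\E\|e\|^2-\|v\|^2\big)-2\ip{\lambda(x-x')+m'}{v+m}.
\end{align*}
Add $1-\lambda$ times (\ref{basicineq}), apply (\ref{mono}), and use the identity
\[
\E\|e\|^2-\|v\|^2-2\ip{m'}{v+m}=\mathcal V+\|C^*\xi\|^2-\|v+m'\|^2 .
\]
The result is
\begin{multline}\label{almost}
\E\Psi^+-\Psi\le\mathcal V-(1-\lambda)\|d\|^2+(L-2\lambda)\|\xi\|^2\\
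+\tfrac1t\|\lambda v+m\|^2-\|v+m'\|^2+t\ip{Pd}{d-\xi}.
\end{multline}
It remains to bound the second line. We have $\lambda v+m=\lambda(v+m')+C^*((1-\lambda)d+\lambda\xi)$. The Cauchy--Schwarz inequality, the bound $t-\lambda^2\ge\frac45t$ and convexity of $\|\cdot\|^2$ give
\[
\tfrac1t\|\lambda v+m\|^2-\|v+m'\|^2\le\frac{L\|(1-\lambda)d+\lambda\xi\|^2}{t-\lambda^2}\le\tfrac54\nu\big((1-\lambda)\|d\|^2+\lambda\|\xi\|^2\big).
\]
Also $t\ip{Pd}{d-\xi}\le\frac32\nu\|d\|^2+\frac12\nu\|\xi\|^2$. After inserting both bounds into (\ref{almost}), the coefficient of $\|\xi\|^2$ vanishes by (\ref{lambda}), and that of $\|d\|^2$ is at most $-(1-\varphi_3(L))$ by (\ref{lambda2}). This completes the proof of Proposition~\ref{lyap}. \qed

\subsection{Proof of Proposition~\ref{opial}}

We follow the stochastic quasi-Fej\'er argument of Combettes and Pesquet \cite{CoPe}, which rests on the following result.

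\begin{lemma}[Robbins and Siegmund \cite{RS}]\label{RS}
Let $\alpha_k,\beta_k,\eta_k$ be nonnegative and $\mathcal F_k$-measurable, with $\E^k\alpha_{k+1}\le\alpha_k+\eta_k-\beta_k$ and $\sum_k\eta_k<\infty$ a.s. Then almost surely $\alpha_k$ has a finite limit and $\sum_k\beta_k<\infty$.
\end{lemma}

Apply this to (\ref{basicineq}) with $\eta_k=\|D\|\|d^k\|^2$ and $\beta_k=\|v^k\|^2$. We find that $v^k\to0$ a.s.\ and that, for each saddle point $\hat w$, the sequence $\Phi^k$ converges a.s. Now $\sqrt{\Phi^k}$ is the distance from $(q^k,y^k)$ to $\hat w$ in an equivalent Hilbert norm. By considering a countable dense set of saddle points, we obtain one event of probability one on which $d^k\to0$, $v^k\to0$, and this distance converges for every saddle point.

On that event, the sequences $(q^k,y^k)$ and $(x^{k+1},y^k+d^k)$ have the same weak sequential cluster points. The graph of a maximally monotone operator is sequentially closed in the weak-strong topology \cite[Proposition~20.38]{BC}. By (\ref{inclM}), all these cluster points are therefore saddle points. Opial's lemma \cite[Lemma~2.47]{BC} states that a sequence converges weakly to a point of a nonempty set if its distance to each point of the set converges and all its weak sequential cluster points lie in the set. Thus $(q^k,y^k)$ converges weakly to a saddle point. So does $w^k$, because $\|x^k-q^k\|\le\|C^*Q\|\|d^{k-1}\|\to0$. \qed

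\section{Proof of Divergence}\label{sec:div}

We prove Proposition~\ref{example} using a bilinear problem with one large singular value and many small ones. Sampling noise from the slow modes excites the fast mode, which returns more energy than it receives. This gives growth in mean square. Growth in mean square does not imply almost sure growth, so two further steps are needed to control the logarithm of the energy.

\subsection{Construction and Growth in Mean Square}

Let $p=b/n$, let $\chi=\chi_n$ be as in (\ref{Dnice}), and put
\begin{gather*}
N=\Big\lfloor\frac{nL}{b\gamma}\Big\rfloor\le n,\qquad\ell=N\gamma p\le L,\qquad a=1+\frac p2,\qquad\gamma'=\gamma(1-p\chi),\\
\kappa=\frac{\chi\ell}{2-\chi\ell},\qquad c=a(1+\kappa)\gamma'-1-p .
\end{gather*}
Note that $L\le\gamma+\chi_\infty L<2$. As $n\to\infty$ we have $N\to\infty$, $\ell\to L$ and $c\to\gamma/(1-\chi_\infty L/2)-1$, which is positive. By (\ref{window}), every large $n$ thus satisfies
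\begin{equation}\label{largen}
N>b,\qquad cN>12,\qquad(2+p)\ell<4,\qquad(a+p/\ell)(\gamma'+\chi\ell)<2a .
\end{equation}
We fix such an $n$. Constants in $O(\cdot)$ may depend on $n$ and on the other fixed data, but not on $\varepsilon$, on the state or on $k$.

Let $U$ be the orthogonal $N\times N$ matrix of the discrete cosine transform. We use only that $U_{i1}=N^{-1/2}$ and $U_{il}^2\le2/N$. Choose $\omega_2,\dots,\omega_N>0$ linearly independent over $\mathbb Q$. Take $X=\R^N$, $Y_i=\R$, $g=0$, $f_i^*=0$ and $\tau=\sigma_i=1$, so that the origin is a saddle point. Let $A_i=0$ for $i>N$. The corresponding dual coordinates stay at zero and we omit them. The first $N$ rows form the matrix
\[
C=U\,\mathrm{diag}(\sqrt\ell,\varepsilon\omega_2,\dots,\varepsilon\omega_N).
\]
Then $\|C_i\|^2\le\gamma p+O(\varepsilon^2)$, and $\|C\|^2=\ell$ for small $\varepsilon$.

In the notation of Section~\ref{sec:conv}, and with $z=C^*y$, we have $d=Cx$, $e=p^{-1}C^*\Delta$ and
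\begin{equation}\label{lin}
x^+=x-z-(1+p)e,\qquad z^+=z+pe .
\end{equation}
We use the state $\zeta=(x,s)$ with $s=p^{-1/2}U^Ty$, and split it into a fast part $\zf=(x_1,s_1)$ and a slow part $\zs=(x_l,s_l)_{l\ge2}$. Note that $z_1=\sqrt{p\ell}\,s_1$ and $z_l=\varepsilon\sqrt p\,\omega_ls_l$ for $l\ge2$.

Each step multiplies $\zeta$ by one of finitely many matrices, which are polynomial in $\varepsilon$. A step is the shear $(x,y)\mapsto(x,y^+)$ followed by $x^+=x-e-C^*y^+$. For $\varepsilon=0$ we have $e=(\gamma j_kx_1,0,\dots,0)$, where $j_k=|\bS^k\cap\{1,\dots,N\}|$. The determinant is then $1-\gamma j_k$, which is nonzero because $\gamma$ is irrational. Hence for small $\varepsilon$ the matrices and their inverses are uniformly bounded.

For real numbers $\alpha_i$, $b$-nice sampling satisfies
\begin{equation}\label{moment}
\E\Big(p^{-1}\sum_{i\in\bS}\alpha_i\Big)^2=\chi\Big(\sum_i\alpha_i\Big)^2+(p^{-1}-\chi)\sum_i\alpha_i^2 .
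\end{equation}
Since $e_1=p^{-1}\sqrt{\ell/N}\sum_i\Delta_i$, we get $\E e_1=\ell x_1$ and $\E e_1^2=\chi\ell^2x_1^2+\gamma'\|d\|^2$. Define the quadratic forms
\[
K_l=x_l^2+x_lz_l-\frac{z_l^2}{2p},\qquad W=K_1+s_1^2,\qquad H=\sum_{l=1}^NK_l+\|s\|^2+\kappa W .
\]
The form $W=x_1^2+\sqrt{p\ell}\,x_1s_1+(1-\ell/2)s_1^2$ is positive definite in $\zf$ by (\ref{largen}). Thus $H=(1+\kappa)W+(1+O(\varepsilon))\|\zs\|^2$ is uniformly equivalent to $\|\zeta\|^2$ for small $\varepsilon$.

\begin{lemma}\label{meansq}
We have $\E W^+-W=(a+p/\ell)\E e_1^2-2a\ell x_1^2$ and $\E H^+-H\ge c\|d\|^2$.
\end{lemma}

\begin{proof}
Expanding (\ref{lin}) gives, for every outcome of the sampling,
\begin{equation}\label{pathwise}
\begin{aligned}
K_l^+-K_l&=-2x_lz_l-2ax_le_l+ae_l^2,\\
\|s^+\|^2-\|s\|^2&=p^{-1}\big(2\ip y\Delta+\|\Delta\|^2\big).
\end{aligned}
\end{equation}
Also $\E(s_1^+)^2-s_1^2=2x_1z_1+(p/\ell)\E e_1^2$, which proves the first claim. Since $\ip xz=\ip yd$ and $\E\ip xe=\|d\|^2$,
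\begin{align*}
\E H^+-H&=a\E\|e\|^2-(1+p)\|d\|^2+\kappa(\E W^+-W)\\
&\ge a(1+\kappa)\E e_1^2-2a\kappa\ell x_1^2-(1+p)\|d\|^2 .
\end{align*}
The terms in $x_1^2$ cancel because $(1+\kappa)\chi\ell=2\kappa$, and what remains is $c\|d\|^2$. \qed
\end{proof}

\subsection{The Fast Part Is Small on Average}

For $\zeta\ne0$ let $\rho(\zeta)=\|\zf\|/\|\zeta\|$.

\begin{lemma}\label{fast}
There is $\mu\in(2,3]$ such that, for small $\varepsilon$ and every $\zeta^0\ne0$,
\[
\limsup_{k\to\infty}\frac1k\sum_{j<k}\rho(\zeta^j)^3\le O(\varepsilon^\mu)\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
First let $\varepsilon=0$. Then $\|d\|^2=\ell x_1^2$ and $\zeta^+-\zeta=O(\|\zf\|)$, and $\zf$ evolves autonomously, driven only by the numbers $j_k$. By Lemma~\ref{meansq} and (\ref{largen}), $\E W^+\le W-c_1x_1^2$ for some $c_1>0$. So the second moments of $x_1$ are summable over the iterations, and by (\ref{lin}) so are those of $z_1$. This holds for every initial value. Hence there is $T_0$ such that the random $2\times2$ matrix $\Pi$ advancing $\zf$ by $T_0$ steps satisfies $\E\|2\Pi\|^2<\frac12$. As $\Pi$ takes finitely many values, $\E\|2\Pi\|^\mu\le\frac12$ for some $\mu\in(2,3]$. In particular $\zf^k$ decays geometrically in mean square, so $\zeta^k$ a.s.\ has a limit $\zeta^\infty$. Its dual component is
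\[
y^\infty=y^0+\sqrt{\ell/N}\,\sum_{k\ge0}x_1^{k+1}\,\mathbf 1_{\bS^k\cap\{1,\dots,N\}} .
\]

We claim that $\zeta^\infty\ne0$ a.s. Condition on the sequence $(j_k)$. This determines $(\zf^k)$, while the sets $\bS^k\cap\{1,\dots,N\}$ remain independent and uniform among the subsets of size $j_k\le b<N$. Suppose that $j_kx_1^{k+1}=0$ for all $k$. Then $y^k$ is constant, so $\zf^k\to0$ forces $z_1=0$, and $\zeta^k=\zeta^0\neq0$ for all $k$. Suppose instead that $j_kx_1^{k+1}\ne0$ for some $k$. Given all other sets, at most one of the $\binom N{j_k}\ge2$ values of the $k$-th set gives $y^\infty=0$. Thus $\mathbb P(\zeta^\infty=0)\le\frac12$ from every nonzero initial state. By invertibility and the Markov property, $\mathbb P(\zeta^\infty=0\mid\mathcal F_k)\le\frac12$ for all $k$, and L\'evy's zero-one law proves the claim. It follows that $\rho(\zeta^k)\to0$ a.s.

Still for $\varepsilon=0$, choose $\rho_0\in(0,1]$ so small that $\rho(\zeta^0)\le\rho_0$ implies $\|\zeta^{T_0}\|\ge\frac12\|\zeta^0\|$, and hence $\rho(\zeta^{T_0})\le\|2\Pi\|\rho(\zeta^0)$. Let $u=\min\{\rho,\rho_0\}^\mu$, and let $\mathcal T_\varepsilon$ be the transition operator of the chain $(\zeta^k)$. Then $\mathcal T_0^{T_0}u\le u/2$ where $\rho\le\rho_0$, and $\mathcal T_0^{T_0}u\le u$ everywhere. The continuous functions $\mathcal T_0^{jT_0}u$ therefore decrease with $j$, and they tend to zero by dominated convergence. By Dini's theorem the convergence is uniform on the unit sphere. Consequently $\mathcal T_0^Tu\le u/2$ everywhere for some multiple $T$ of $T_0$.

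Now let $\varepsilon>0$ be small. For a given initial state and given samples, $\rho(\zeta^T)$ differs by $O(\varepsilon)$ from its value for $\varepsilon=0$. Minkowski's inequality gives $(\mathcal T_\varepsilon^Tu)^{1/\mu}\le(u/2)^{1/\mu}+O(\varepsilon)$, and so
\[
\mathcal T_\varepsilon^Tu\le\tfrac34u+O(\varepsilon^\mu).
\]
Along each residue class modulo $T$, the variables $u(\zeta^{j+T})-\mathcal T_\varepsilon^Tu(\zeta^j)$ are bounded martingale differences, so their averages tend to zero a.s. Hence $\bar u=\limsup_k\frac1k\sum_{j<k}u(\zeta^j)$ satisfies $\bar u\le\frac34\bar u+O(\varepsilon^\mu)$ a.s. Since $\rho^3\le\rho_0^{-\mu}u$, the lemma follows. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{example}}

We estimate the drift of $\log H$. By homogeneity we may take $\|\zeta\|=1$. Put $\vartheta=\rho(\zeta)+\varepsilon$. Then $d$, $e$ and $\zeta^+-\zeta$ are $O(\vartheta)$, and $H=1+O(\vartheta)$. Moreover $W$, $W^+$ and $\ip xe=p^{-1}\|\Delta\|^2$ are $O(\vartheta^2)$. So (\ref{pathwise}) gives
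\[
H^+-H=2\ip y{p^{-1}\Delta-d}+O(\vartheta^2).
\]
By (\ref{moment}) and $y=\sqrt p\,Us$, we obtain $\E(H^+-H)^2\le4\sum_i(Us)_i^2d_i^2+O(\vartheta^3)$. The ratio $H^+/H$ stays in a fixed compact subset of $(0,\infty)$. Taylor's formula and Lemma~\ref{meansq} therefore yield
\[
\E\log H^+-\log H\ge c\|d\|^2-2\sum_i(Us)_i^2d_i^2-O(\vartheta^3).
\]
Put $\alpha_i=\sum_{l\ge2}U_{il}s_l$ and $\beta_i=\sum_{l\ge2}U_{il}\omega_lx_l$. Then
\[
(Us)_i=\alpha_i+O(\vartheta),\qquad\|d\|^2=\ell x_1^2+\varepsilon^2\|\beta\|^2,\qquad d_i^2\le\tfrac2N\ell x_1^2+2\varepsilon^2\beta_i^2 .
\]
Since $\|Us\|\le1$ and $c>4/N$, the terms in $x_1^2$ contribute a nonnegative amount. Using also $\|\zs\|\le1$, we get
\begin{equation}\label{logdrift}
\E\log H^+-\log H\ge\varepsilon^2F(\zs)-O(\vartheta^3),\qquad F=c\|\beta\|^2\|\zs\|^2-4\sum_i\alpha_i^2\beta_i^2 .
\end{equation}

The quartic form $F$ need not be positive, but its average over rotations is. Write $(x_l,s_l)=R_l(\cos t_l,\sin t_l)$ for $l\ge2$, and let a bar denote the mean over independent uniform angles $t_l$. Each of $\alpha_i$ and $\beta_i$ is then a sum of independent centred variables with kurtosis $3/2$, so its fourth moment is at most three times its squared variance. Also $\overline{\alpha_i^2}=\frac12\sum_{l\ge2}U_{il}^2R_l^2\le\|\zs\|^2/N$. By the Cauchy--Schwarz inequality, $\overline{\alpha_i^2\beta_i^2}\le\frac3N\|\zs\|^2\,\overline{\beta_i^2}$. Hence
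\begin{equation}\label{Fbar}
\bar F\ge\Big(c-\frac{12}N\Big)\|\zs\|^2\cdot\frac12\sum_{l\ge2}\omega_l^2R_l^2\ge c_2\|\zs\|^4,
\end{equation}
where $c_2>0$ by (\ref{largen}).

Next we add a corrector that replaces $F$ by $\bar F$ in (\ref{logdrift}). Let $J$ be the skew map $(x_l,s_l)\mapsto\sqrt p\,\omega_l(-s_l,x_l)$, $l\ge2$. By (\ref{lin}) and $\E\Delta=pd$,
\[
\E\zs^+-\zs=\varepsilon J\zs+O(\varepsilon^2).
\]
Expand $F$ in the monomials $\prod_l(x_l+\mathrm is_l)^{m_l}(x_l-\mathrm is_l)^{m_l'}$. Differentiation along $J\zs$ multiplies such a monomial by $\mathrm i\sqrt p\sum_l\omega_l(m_l-m_l')$. By rational independence, this factor vanishes only if $m_l=m_l'$ for all $l$, and those monomials are exactly the ones that make up $\bar F$. So there is a real quartic form $\psi$, independent of $\varepsilon$, with $\ip{\nabla\psi(\zs)}{J\zs}=\bar F-F$.

The function $\tilde\psi(\zeta)=\psi(\zs)/\|\zeta\|^4$ is bounded and smooth away from $0$, and on the unit sphere its gradient is $\nabla\psi-4\psi\zeta$. Because $J$ is skew, $\ip\zeta{\E\zeta^+-\zeta}=O(\vartheta^2)$. Taylor's formula now gives
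\[
\E\tilde\psi(\zeta^+)-\tilde\psi(\zeta)=\varepsilon(\bar F-F)+O(\vartheta^2).
\]
Let $\Lambda=\log H+\varepsilon\tilde\psi$. By (\ref{logdrift}), (\ref{Fbar}) and $\|\zs\|^2=1-\rho^2$,
\[
\E\Lambda(\zeta^+)-\Lambda(\zeta)\ge c_2\varepsilon^2-O\big(\rho(\zeta)^3+\varepsilon^3\big),
\]
and by homogeneity this holds for all $\zeta\ne0$. The increments of $\Lambda(\zeta^k)$ are bounded. The strong law for bounded martingale differences and Lemma~\ref{fast} give, for every $\zeta^0\neq0$,
\[
\liminf_{k\to\infty}\tfrac1k\Lambda(\zeta^k)\ge c_2\varepsilon^2-O(\varepsilon^\mu)\quad\text{a.s.}
\]
Since $\mu>2$, the right-hand side is positive for small $\varepsilon$.

Finally, $y^0=0$ and $x^0\ne0$ give $x^1=x^0$, so $\zeta^0\ne0$. The iterate $w^{k+1}$ is the image of $(x^{k+1},y^k)$ under a bounded shear, so $\Lambda(\zeta^k)=2\log\|w^{k+1}\|+O(1)$. This proves (\ref{growth}). \qed

\section{Relation to Other Work}\label{sec:rel}

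\subsection{Chambolle et al.\ (2018), Alacaoglu et al.\ (2019) and Guti\'errez et al.\ (2020, 2022)}

In \cite{spdhg}, almost sure convergence of Bregman distances is proved under a condition equivalent to $\|D\|<1$ \cite[Lemma~1]{GDE2}. Convergence of the iterates is proved in \cite{AFC,GDE1} for serial sampling in finite dimensions. In \cite[Theorem~1]{GDE2} it is extended to proper samplings in separable Hilbert spaces, assuming $\|D\|<1$ and weak sequential continuity of the proximity operators. These results on the iterates follow from the case $\chi=0$ of Theorem~\ref{main}, which needs no such continuity. Adaptive step sizes \cite{CDEST} and sampling of primal blocks \cite{XiaoLiu} are extensions in other directions.

The gain of Theorem~\ref{main} is mainly a mini-batch effect. For serial sampling, (\ref{step}) improves on (\ref{serial}) only for special operators. For instance, if $p_i=1/n$ and $A_iA_j^*=0$ for $i\ne j$, then $\chi=1$ allows $\tau\sigma_i\|A_i\|^2<1/(n-\frac14)$. Theorem~\ref{sharp} with $b=1$ shows that (\ref{serial}) cannot be relaxed by any factor independent of $n$.

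\subsection{He et al.\ (2020), Li \& Yan (2022) and Banert et al.\ (2023)}

The constant $3/4$ appears in the analysis of linearized ADMM by He, Ma and Yuan \cite{HMY}. The sharp condition $\tau\sigma\|A\|^2<4/3$ for PDHG is proved in \cite{LiYan}, and in Hilbert spaces in \cite{BUG}. For full sampling we have $D=CC^*$, and (\ref{step}) with $\chi=1$ is this condition. The idea of adding function values and inequalities between consecutive iterates to the Lyapunov function, which we use in Lemma~\ref{three}, comes from this deterministic literature. Corollary~\ref{cor} shows that with random mini-batches the constant can exceed $4/3$.

\subsection{Condat \& Richt\'arik (2022)}

The analysis of the related algorithm RandProx \cite{RandProx} bounds the variance of the sampled operator by a multiple of the identity minus a multiple of its mean part. Our parameter $\chi$ plays the role of one minus their offset. In our notation, their step size condition corresponds to $\|D-\chi CC^*\|+\chi\|C\|^2\le1$, which implies $\|D\|\le1$. What is new in (\ref{step}) is that $\|C\|^2$ is replaced by $\varphi(\|C\|^2)$.

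\subsection{Davis \& Drusvyatskiy (2019) and Arnold et al.\ (1986)}

Davis and Drusvyatskiy \cite{DD} use a Moreau envelope as a Lyapunov function for stochastic methods, with the previous minimizer as a trial point. Our function $\mathcal E$ adapts this device to the augmented Lagrangian and adds a shift. The averaging and corrector in Section~\ref{sec:div} follow the classical perturbation method for Lyapunov exponents of random oscillators, see e.g.\ \cite{APW}.

\section{Numerical Examples}\label{sec:num}

Table~\ref{tab} lists values of $\Gamma(n,b)$, computed from (\ref{nice}). For example, in a parallel MRI model with $32$ coils, of which $8$ are drawn per iteration, the bound on $\tau\sigma_i\|A_i\|^2$ increases by more than $56\%$. The table describes admissible step sizes only, and we make no claim about running times.

\begin{table}[ht]
\centering
\caption{The bound $\Gamma(n,b)$ on $n\tau\sigma_i\|A_i\|^2$, rounded down. The corresponding bound obtained from $\|D\|<1$ is $1$ in every entry. The last row is optimal by Theorem~\ref{sharp}.}\label{tab}
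\setlength{\tabcolsep}{8pt}
\begin{tabular}{l|ccccc}
 & $b=1$ & $b=2$ & $b=4$ & $b=8$ & $b=16$\\\hline
$n=8$ & 1 & 1.29 & 1.40 & 1.33 & --\\
$n=32$ & 1 & 1.32 & 1.52 & 1.56 & 1.47\\
$n=256$ & 1 & 1.33 & 1.58 & 1.74 & 1.79\\
$n\to\infty$ & 1 & 1.33 & 1.60 & 1.77 & 1.88
\end{tabular}
\end{table}

\section{Conclusions}

Without any change to the algorithm, SPDHG converges almost surely on general convex problems with step size products up to twice as large as previously known. For each batch size, the new condition is sharp as the number of blocks grows, and beyond it the iterates can diverge with probability one. We have not determined the exact threshold for a fixed number of blocks $n>b$.

\begin{thebibliography}{99}

\bibitem{AFC}
Alacaoglu, A., Fercoq, O., Cevher, V.: On the convergence of stochastic primal-dual hybrid gradient. SIAM J. Optim. \textbf{32}(2), 1288--1318 (2022). arXiv:1911.00799

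\bibitem{APW}
Arnold, L., Papanicolaou, G., Wihstutz, V.: Asymptotic analysis of the Lyapunov exponent and rotation number of the random oscillator and applications. SIAM J. Appl. Math. \textbf{46}(3), 427--450 (1986)

\bibitem{BUG}
Banert, S., Upadhyaya, M., Giselsson, P.: The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998 (2023)

\bibitem{BC}
Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)

\bibitem{CDEST}
Chambolle, A., Delplancke, C., Ehrhardt, M.J., Sch\"onlieb, C.B., Tang, J.: Stochastic primal-dual hybrid gradient algorithm with adaptive step sizes. J. Math. Imaging Vis. (2024). arXiv:2301.02511

\bibitem{spdhg}
Chambolle, A., Ehrhardt, M.J., Richt\'arik, P., Sch\"onlieb, C.B.: Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. SIAM J. Optim. \textbf{28}(4), 2783--2808 (2018)

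\bibitem{CP}
Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. \textbf{40}(1), 120--145 (2011)

\bibitem{CoPe}
Combettes, P.L., Pesquet, J.C.: Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping. SIAM J. Optim. \textbf{25}(2), 1221--1248 (2015)

\bibitem{RandProx}
Condat, L., Richt\'arik, P.: RandProx: Primal-dual optimization algorithms with randomized proximal updates. arXiv:2207.12891 (2022)

\bibitem{DD}
Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. \textbf{29}(1), 207--239 (2019)

\bibitem{GDE1}
Guti\'errez, E.B., Delplancke, C., Ehrhardt, M.J.: Convergence properties of a randomized primal-dual algorithm with applications to parallel MRI. arXiv:2012.01255 (2020)

\bibitem{GDE2}
Guti\'errez, E.B., Delplancke, C., Ehrhardt, M.J.: On the convergence and sampling of randomized primal-dual algorithms and their application to parallel MRI reconstruction. arXiv:2207.12291 (2022)

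\bibitem{HMY}
He, B., Ma, F., Yuan, X.: Optimally linearizing the alternating direction method of multipliers for convex programming. Comput. Optim. Appl. \textbf{75}, 361--388 (2020)

\bibitem{LiYan}
Li, Y., Yan, M.: On the improved conditions for some primal-dual algorithms. arXiv:2201.00139 (2022)

\bibitem{RS}
Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics, pp. 233--257. Elsevier (1971)

\bibitem{XiaoLiu}
Xiao, Y., Liu, H.: On the convergence of doubly stochastic primal-dual hybrid gradient method. arXiv:2605.17883 (2026)

\end{thebibliography}
\end{document}
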